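\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsthm,amssymb,amsmath}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\def\E{\mathbb{E}}
\newtheorem{thm}{Theorem}
\newtheorem{dfn}{Definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{coro}{Corollary}
\newtheorem{rmk}{Remark}
\newtheorem{cond}{Condition}
\renewcommand{\thecond}{C\arabic{cond}}

\title{A Short Proof of the Oracle Inequality for Quasi-Bayesian
Non-Negative Matrix Factorization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We give a short and self-contained proof of the oracle inequality
of Alquier and Guedj for quasi-Bayesian non-negative matrix factorization,
with no loss in the constants. Their estimate of the prior mass of a ball is
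replaced by a pointwise comparison of one-dimensional densities. The same
argument shows that the remainder can be taken independent of the target
matrix.
\end{abstract}

\section{Introduction}

In non-negative matrix factorization (NMF), popularized by \citet{LS}, one
approximates an $m_1\times m_2$ matrix $M$ by $UV^\top$, where $U$ and $V$
have few columns and no negative entry. Bayesian versions of NMF put a prior
on the two factors \citep{Cemgil,SWH}. When each column has its own random
scale, the prior is able to switch off the columns that are not needed.
\medskip

\citet{AG} turned this intuition into an oracle inequality: the mean of a
quasi-posterior adapts to the unknown number of useful columns. (We always
refer to the corrected arXiv version of their paper.) Their proof, the only
one we know of, follows a scheme used by \citet{A13} for reduced-rank
regression. It applies a PAC-Bayesian bound of \citet{DT} to the prior
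restricted to Frobenius balls around two given factors. The restriction ties
all the entries of a factor together, and most of the work goes into untying
them in order to estimate the prior mass. Each ball is split into two blocks,
a box is inscribed in the first, Markov's inequality is used on the second,
and the result is integrated over the scales.
\medskip

The purpose of this note is to show that no ball is needed. The risk is
quadratic and the two factors are independent given the scales, so it is
enough that they be close to their targets in mean square. We therefore add a
small positive uniform variable to each useful entry. In the other columns we
make the scale small and put no constraint on the entries. The resulting
density $\nu$ factorizes in the same way as the prior $\pi$, and an inequality
$\pi\geq p\nu$ can be read off factor by factor. Such an inequality gives a
risk bound by Jensen's inequality and one integration by parts. We include
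this step, so the proof relies on no external result beyond textbook
integration theory. Since the perturbation is non-negative, we also obtain a
remainder that does not involve $M$.
\medskip

That a restricted prior need not be the most convenient comparison measure was
pointed out by \citet[Section~2.2]{AR}. They use product measures to study
variational approximations in matrix completion, as do \citet{CA}. Bounding a
Bayes mixture from below by one of its components is also a classical device
\citep[see for example][]{Barron}. Our contribution is the choice of $\nu$,
and the use of its sign.
\medskip

Section~\ref{notation} describes the model, the prior and the estimator.
Section~\ref{oracle} states the oracle inequality and Section~\ref{proofs}
proves it.

\section{Notation}
\label{notation}

We write $\langle\cdot,\cdot\rangle_F$ and $\|\cdot\|_F$ for the Frobenius
inner product and norm, and $A_+$ for the entrywise positive part of a matrix
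$A$. Throughout, $m=m_1\vee m_2$ and $2\leq K\leq m_1\wedge m_2$. The setting
and the three conditions below are those of \citet{AG}.

\subsection{Model}

The data are $Y=M+\mathcal{E}$, where $M$ is an unknown $m_1\times m_2$ matrix
with non-negative entries. The symbol $\E$, without a subscript, is the
expectation over the noise $\mathcal{E}$.

\begin{cond}
\label{noise}
The entries of $\mathcal{E}$ are independent copies of a centered variable
$\varepsilon$ with distribution function $F$. The function
$\tau(x)=\E[\varepsilon\mathbf{1}_{\{\varepsilon>x\}}]$ satisfies
$\tau(x)\,{\rm d}x=g(x)\,{\rm d}F(x)$ for some $g$ with $0\leq g\leq1$.
\end{cond}

For instance, $\mathcal{N}(0,1)$ noise satisfies this condition with
$g=1$.\footnote{The sign of $\tau$ is that of Assumption~(A) in \citet{DT}. In
\citet{AG} the condition is printed with
$\E[\varepsilon\mathbf{1}_{\{\varepsilon\leq x\}}]=-\tau(x)$ in place of
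$\tau(x)$. Read literally, this forces $\varepsilon=0$, a case that
\ref{noise} also covers.}

\subsection{Prior}

Let $f$ and $h$ be probability densities on $\mathbb{R}_+$, with
$S_f=1\vee\int_0^\infty x^2f(x)\,{\rm d}x<\infty$, and put $f_a(x)=f(x/a)/a$.
The prior on the $m_1\times K$ matrix $U$, the $m_2\times K$ matrix $V$ and
the scales $\gamma=(\gamma_1,\dots,\gamma_K)$ has density
\begin{equation}
\label{prior}
\pi(U,V,\gamma)=\prod_{\ell=1}^K\Biggl[h(\gamma_\ell)
\prod_{i=1}^{m_1}f_{\gamma_\ell}(U_{i,\ell})
\prod_{j=1}^{m_2}f_{\gamma_\ell}(V_{j,\ell})\Biggr].
\end{equation}

\begin{cond}
\label{scales}
For some $\alpha\in(0,1)$, $\beta\geq0$ and $\delta>0$, we have
$\int_1^2h\geq\delta$, and $\int_0^\eta h\geq\alpha\eta^\beta$ whenever
$0<\eta\leq1/(2\sqrt2S_f)$.
\end{cond}

\begin{cond}
\label{tails}
We have $f\geq\mathcal{C}_f\widetilde f$ on $(0,\infty)$, where
$\mathcal{C}_f>0$ and $\widetilde f$ is a non-increasing probability density
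on $\mathbb{R}_+$.
\end{cond}

Integrating the last inequality shows that $\mathcal{C}_f\leq1$.

\subsection{Quasi-posterior and estimator}

We abbreviate $UV^\top$ to $X$, and write $\E_\rho$ for the integral over
$(U,V,\gamma)$ against a density $\rho$.

\begin{dfn}
For $\lambda>0$, let $Z=\E_\pi\exp(-\lambda\|Y-X\|_F^2)$. The quasi-posterior
and the estimator are
$$
\widehat\rho_\lambda=\frac1Z\exp\left(-\lambda\|Y-X\|_F^2\right)\pi,
\qquad \widehat M_\lambda=\E_{\widehat\rho_\lambda}X.
$$
\end{dfn}

\section{An oracle inequality}
\label{oracle}

For $1\leq r\leq K$, let $\mathcal{M}_r$ consist of the pairs $(U^0,V^0)$ of
non-negative matrices, of sizes $m_1\times K$ and $m_2\times K$, whose columns
of index $\ell>r$ vanish. For such a pair, put
$$
X^0=U^0V^{0\top},\qquad s=\|U^0\|_F+\|V^0\|_F,\qquad b=\|(X^0-M)_+\|_F.
$$
In $\sum_w$ and $\prod_w$, the variable $w$ runs through the $(m_1+m_2)r$
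entries of the first $r$ columns of $U^0$ and $V^0$, with repetitions.

\begin{thm}
\label{main}
Let $\lambda=1/4$ and assume \ref{noise}, \ref{scales} and \ref{tails}. For
every $1\leq r\leq K$, every $(U^0,V^0)\in\mathcal{M}_r$ and every
$B\geq(1+s)(1+2b)$,
$$
\E\|\widehat M_\lambda-M\|_F^2\leq\|U^0V^{0\top}-M\|_F^2+\mathcal{R}(B),
$$
where
\begin{multline*}
\mathcal{R}(B)=8mr\log\left(\frac{B\sqrt{2mr}}{\mathcal{C}_f}\right)
+4\sum_w\log\left(\frac1{\widetilde f(w+1)}\right)\\
+4\beta K\log\left(2S_fB\sqrt{2Km}\right)
+4r\log\frac1\delta+4K\log\frac1\alpha+1.
\end{multline*}
\end{thm}

Since $b\leq\|X^0-M\|_F$, one may always take
$$
B=\left[1+\|U^0\|_F+\|V^0\|_F+2\|U^0V^{0\top}-M\|_F\right]^2.
$$
For this value, $\mathcal{R}(B)+4\log4$ is exactly the remainder in Theorem~1
of \citet{AG}. Their theorem thus follows by taking the infimum over $r$ and
$(U^0,V^0)$.
\medskip

That remainder grows with the approximation error, and another choice of $B$
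removes this dependence. Let $\mathcal{M}_r(L)$ consist of the pairs in
$\mathcal{M}_r$ with all entries at most $L$.

\begin{coro}
\label{sharp}
In the setting of Theorem~\ref{main}, let $1\leq r\leq K$, $L>0$ and
$B_L=(1+2L\sqrt{mr})^3$. Then
\begin{multline*}
\E\|\widehat M_\lambda-M\|_F^2\leq
\inf_{(U^0,V^0)\in\mathcal{M}_r(L)}\|U^0V^{0\top}-M\|_F^2
+8mr\log\left(\frac{B_L\sqrt{2mr}}{\mathcal{C}_f\widetilde f(L+1)}\right)\\
+4\beta K\log\left(2S_fB_L\sqrt{2Km}\right)
+4r\log\frac1\delta+4K\log\frac1\alpha+1.
\end{multline*}
\end{coro}

For fixed $f$, $h$ and $L$ with $\widetilde f(L+1)>0$, the excess risk is
therefore $\mathcal{O}(mr\log m)$, uniformly over all non-negative $M$.
Corollary~1 of \citet{AG} gives this rate when $M$ factorizes exactly in
$\mathcal{M}_r(L)$. For an inequality with leading constant one under a
different prior, without sign constraints, see \citet{D20}.

\section{Proofs}
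\label{proofs}

From now on $\lambda=1/4$, and we drop the subscript $\lambda$.

\subsection{A PAC-Bayesian bound for a component of the prior}

\citet{LB} analyzed exponential weights with the unbiased risk estimate of
\citet{Stein}, and \citet{DT} extended the method to general priors and to
Condition~\ref{noise}. A short proof under a different assumption on the
noise is given by \citet{D23}. The next lemma is a special case of Theorem~1
in \citet{DT}. The proof is theirs, with Jensen's inequality in place of the
duality formula for the Kullback--Leibler divergence.

\begin{lemma}
\label{component}
Assume \ref{noise}. Let $\nu$ be a probability density such that
$\E_\nu\|X\|_F^2<\infty$ and $\pi\geq p\nu$ for some $p>0$. Then
$$
\E\|\widehat M-M\|_F^2\leq\E_\nu\|X-M\|_F^2+4\log(1/p).
$$
\end{lemma}

\begin{proof}
For a non-decreasing $C^1$ function $\varphi$,
$$
\varepsilon\,[\varphi(\varepsilon)-\varphi(0)]=\int_{\mathbb{R}}\varphi'(x)\,
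\varepsilon\left(\mathbf{1}_{\{x<\varepsilon\}}-\mathbf{1}_{\{x<0\}}\right)
{\rm d}x,
$$
and the integrand is non-negative. Tonelli's theorem and \ref{noise} give
\begin{equation}
\label{stein}
\E[\varepsilon\varphi(\varepsilon)]=\int_{\mathbb{R}}\varphi'(x)\tau(x)\,{\rm d}x
\leq\E\varphi'(\varepsilon).
\end{equation}
In particular $\E\varepsilon^2\leq1$.

Put $\psi=\|Y-X\|_F^2/4$. We have $\E_{\widehat\rho}\,e^\psi=1/Z$ and
$Z\geq p\,\E_\nu e^{-\psi}$. By Jensen's inequality, used twice,
$\E_{\widehat\rho}\psi\leq-\log Z\leq\E_\nu\psi+\log(1/p)$. If $v_{i,j}$ is the
variance of $X_{i,j}$ under $\widehat\rho$, this reads
$$
\|Y-\widehat M\|_F^2+\sum_{i,j}v_{i,j}\leq\E_\nu\|Y-X\|_F^2+4\log(1/p).
$$
The right-hand side is integrable, hence so are $\|\widehat M\|_F^2$ and the
$v_{i,j}$. Substitute $Y=M+\mathcal{E}$, take expectations and cancel
$\E\|\mathcal{E}\|_F^2$:
$$
\E\|\widehat M-M\|_F^2
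+\sum_{i,j}\E\bigl[v_{i,j}-2\mathcal{E}_{i,j}\widehat M_{i,j}\bigr]
\leq\E_\nu\|X-M\|_F^2+4\log(1/p).
$$
Any polynomial in $X$ times $e^{-\psi}$ is bounded in $X$, locally uniformly
in $Y$. So we may differentiate
$\widehat M_{i,j}=\E_\pi[X_{i,j}e^{-\psi}]/\E_\pi[e^{-\psi}]$ under the
integrals, which gives
$\partial\widehat M_{i,j}/\partial Y_{i,j}=v_{i,j}/2\geq0$. By \eqref{stein},
applied to $\mathcal{E}_{i,j}$ with the other entries held fixed, each term of
the last sum is non-negative.
\end{proof}

It remains to choose $\nu$ (Section~\ref{random}), to bound
$\E_\nu\|X-M\|_F^2$ (Section~\ref{integral}) and to find $p$
(Section~\ref{lower}).

\subsection{A random factorization}
\label{random}

Fix $r$, $(U^0,V^0)$ and $B$ as in Theorem~\ref{main}, and set
$$
t=\frac1{B\sqrt{2mr}},\qquad\eta=\frac1{2S_fB\sqrt{2Km}}.
$$
As $B\geq1$ and $m\geq2$, we have $2t\leq1$ and $\eta\leq1/(2\sqrt2S_f)$. Let
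$\nu$ be the density of $(U,V,\gamma)$ when the scales are independent, the
entries are independent given the scales, and their laws are as follows.
\begin{itemize}
\item For $\ell\leq r$, the scale $\gamma_\ell$ has law $h$ conditioned on
$[1,2]$. Each entry in column $\ell$ of $U$ or $V$ is uniform on $(w,w+2t)$,
where $w$ is the corresponding entry of $U^0$ or $V^0$.
\item For $\ell>r$, the scale $\gamma_\ell$ has law $h$ conditioned on
$(0,\eta]$. Each entry in column $\ell$ of $U$ or $V$ has density
$f_{\gamma_\ell}$, as under the prior.
\end{itemize}
The two ranges for the scales are taken from \citet{AG}.

\subsection{Upper bound for the integral part}
\label{integral}

\begin{lemma}
\label{close}
We have $\E_\nu\|X-M\|_F^2\leq\|X^0-M\|_F^2+1$.
\end{lemma}

\begin{proof}
It suffices to prove the bound conditionally on $\gamma$. Consider the $L^2$
norm $N(A)=\E_\nu[\|A\|_F^2\mid\gamma]^{1/2}$. Given $\gamma$, the matrices
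$P=U-U^0$ and $Q=V-V^0$ are independent. Summing the second moments of their
entries,
$$
N(P)^2\vee N(Q)^2\leq mr\,\frac{(2t)^2}3+mK\eta^2S_f
=\frac1{B^2}\left(\frac23+\frac1{8S_f}\right)\leq\frac1{B^2}.
$$
So $\Delta=X-X^0=PV^{0\top}+U^0Q^\top+PQ^\top$ satisfies
$$
N(\Delta)\leq N(P)\|V^0\|_F+\|U^0\|_FN(Q)+N(P)N(Q)
\leq\frac{1+s}B\leq\frac1{1+2b}.
$$
The entries of $P$ and $Q$, and hence of $\Delta$, are non-negative, so
$\langle\Delta,X^0-M\rangle_F\leq b\|\Delta\|_F$. Expanding the square,
\[
N(X-M)^2-\|X^0-M\|_F^2\leq N(\Delta)\,[2b+N(\Delta)]\leq1.\qedhere
\]
\end{proof}

\subsection{Lower bound for the prior}
\label{lower}

\begin{lemma}
\label{domination}
Under \ref{scales} and \ref{tails}, we have $\pi\geq p\nu$ with
$$
p=\delta^r(\alpha\eta^\beta)^{K-r}
\prod_w\left[\mathcal{C}_f\,t\,\widetilde f(w+1)\right].
$$
\end{lemma}

\begin{proof}
At a point where $\nu>0$, divide each factor of \eqref{prior} by the matching
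factor of $\nu$. For a scale, the ratio is $\int_1^2h\geq\delta$ if
$\ell\leq r$, and $\int_0^\eta h\geq\alpha\eta^\beta$ if $\ell>r$. For an entry
in a column $\ell>r$, it is $1$. For an entry $u\in(w,w+2t)$ in a column
$\ell\leq r$, we have $1\leq\gamma_\ell\leq2$ and thus
$u/\gamma_\ell\leq w+1$, so the ratio is
\[
\frac{2t}{\gamma_\ell}\,f\left(\frac u{\gamma_\ell}\right)
\geq\mathcal{C}_f\,t\,\widetilde f(w+1).\qedhere
\]
\end{proof}

\subsection{Conclusion}

\begin{proof}[Proof of Theorem~\ref{main}]
If $\widetilde f(w+1)=0$ for some $w$, then $\mathcal{R}(B)=\infty$. Otherwise
$p>0$, and the three lemmas give
$$
\E\|\widehat M-M\|_F^2\leq\|X^0-M\|_F^2+1+4\log(1/p).
$$
Since $\alpha\eta^\beta\leq1$ and $\mathcal{C}_ft\leq1$, we have
$p\geq\delta^r(\alpha\eta^\beta)^K(\mathcal{C}_ft)^{2mr}
\prod_w\widetilde f(w+1)$. With the values of $t$ and $\eta$, this is the
inequality $1+4\log(1/p)\leq\mathcal{R}(B)$.
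\end{proof}

\begin{proof}[Proof of Corollary~\ref{sharp}]
Both $M$ and $X^0$ have non-negative entries, so
$b\leq\|X^0\|_F\leq s^2/4$. On $\mathcal{M}_r(L)$ we have $s\leq2L\sqrt{mr}$,
whence $(1+s)(1+2b)\leq(1+s)^3\leq B_L$. Apply Theorem~\ref{main} with
$B=B_L$. The sum over $w$ has at most $2mr$ terms, each at most
$\log(1/\widetilde f(L+1))$. This number is non-negative, because
$\widetilde f(L+1)\leq\int_0^1\widetilde f\leq1$.
\end{proof}

\begin{rmk}
In the proof of Lemma~5.2 of \citet{AG}, the factor $1/\gamma_\ell$ is bounded
from below by $2$, whereas $\gamma_\ell\leq2$ only gives $1/2$. The argument
above shows that the constants in their theorem are nevertheless valid.
Intervals of length $2t$ compensate for the factor $1/2$, and
Lemma~\ref{close} can afford them because it uses the mean square $(2t)^2/3$
rather than the maximum $(2t)^2$.
\end{rmk}

\end{document}
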